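# Limits on Reusing Stepping Sessions after Program Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stepping method of Oetsch, Pührer, and Tompits, a programmer debugs an answer-set program by applying its ground rules one at a time. Those authors left open how to construct, after an edit, a computation for the new program that stays as close as possible to the old one. We study this question for a given target answer set, measuring closeness by the number of old steps kept in their old order. Suppose that exactly one of the $m$ old steps is invalidated. For normal programs without aggregates, $\lceil\sqrt m\rceil-1$ steps can be kept in polynomial time, and this is the exact worst case. Our main result is that, for every small fixed $\varepsilon>0$, it is NP-hard to keep more than $m^{1/2+\varepsilon}$ steps even when $(1-\varepsilon)m$ can be kept. This holds for definite programs and an edit that exchanges one fact without changing the answer set. We also determine the corresponding thresholds for tight normal programs and for programs with two-atom choice heads, and give a sharp guarantee for disjunctive computations that end in a stable state.

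## 1 Introduction

Answer-set programming (ASP) has no control flow that a debugger could follow. The *stepping* method of Oetsch, Pührer, and Tompits (2018) lets the programmer supply one: he or she repeatedly selects an active rule and fixes the truth values of its atoms. The resulting sequence of states is a *computation*. It records the order in which the programmer has chosen to think about the program.

A debugging session usually leads to an edit, after which the recorded computation may be invalid. In their conclusion, Oetsch et al. propose that the debugger should then build a computation for the new program that is as similar to the old one as possible, and they note that this needs further theory. We determine how much such a feature can achieve.

One might expect an edit to do little harm if it touches one rule and preserves the answer set. Consider, however, the following program.

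```
a.
b :- a.    c :- a.
x :- b.    a :- x.
y :- c.    b :- y.
z.         c :- z.
```

Applying the nine rules in reading order reaches the only answer set, which contains all atoms. Now delete the fact `a`. The answer set is unchanged, and all eight remaining rules are still applied. But the last four lines must now be processed from bottom to top, so only two steps can be kept in their old order.

We show that this example is extremal. We then ask whether a debugger can at least find a good repair when a nearly perfect one exists. Unless P = NP, it cannot improve substantially on the worst-case guarantee even then. The table summarises the results for ground programs without body aggregates, a given target answer set, and an old computation with $m$ steps of which exactly one is invalidated.

| Programs | Steps that can always be kept (exact, polynomial time) | NP-hard to exceed, even if $(1-\varepsilon)m$ can be kept |
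|---|---|---|
| tight normal | $\lceil (m-1)/2\rceil$ | $(1/2+\varepsilon)m$ |
| normal | $\lceil\sqrt m\rceil-1$ | $m^{1/2+\varepsilon}$ |
| normal plus two-atom choice heads | $1$ | $m^{\varepsilon}$ |

For normal programs, the difficulty does not depend on this particular way of counting. In our hard instances, either some new computation is almost identical to the old one, or every new computation reverses almost all pairs of steps. Nor is it caused by a badly chosen old session: the old program forces the order of almost all steps.

### Outline

Section 2 recalls programs and computations. Section 3 defines repairs and proves sharp guarantees for any number of invalidated steps. Section 4 presents the hardness results. Sections 5 and 6 discuss related work and remaining questions. The main reduction is proved in the text, while an amplification lemma and two variants of the reduction are proved in Appendix A.

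## 2 Background

We use a fragment of the ground abstract-constraint programs of Oetsch et al. (2018). Our negative results therefore apply to their full language as well.

### 2.1 Syntax and Semantics

**Definition 1.** A *rule* $r$ has the form
$$H\leftarrow b_1,\dots,b_p,\ \mathit{not}\ b_{p+1},\dots,\mathit{not}\ b_n,$$
where the $b_i$ are atoms and $H$ is either a possibly empty disjunction of atoms or a *choice head* $\{a_1,\dots,a_h\}$. We write $\mathrm{hd}(r)$ for the set of atoms in $H$, $B^+(r)$ for $\{b_1,\dots,b_p\}$, and $D_r$ for the set of all atoms in $r$. A *program* is a finite set of rules.

A choice head on a set $D$ stands for the abstract constraint $\langle D,2^D\rangle$. A program is *positive* if it does not use *not*. It is *normal* if it has no choice heads and at most one atom per head. (This is the traditional meaning, which is narrower than that of Oetsch et al.) It is *definite* if it is positive and normal and has no empty heads. It is *tight* if the graph with edges from the atoms of $\mathrm{hd}(r)$ to those of $B^+(r)$, for all its rules $r$, is acyclic.

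A rule is *active* under a set $I$ of atoms if $I$ satisfies its body, and $P^I$ is the set of rules of $P$ active under $I$. The set $I$ is a *model* of $P$ if it meets the head of every rule in $P^I$ that has a disjunctive head.

**Definition 2.** A model $I$ of $P$ is an *answer set* of $P$ if there is no $J\subsetneq I$ such that, for every $r\in P^I$ active under $J$:

- $J\cap\mathrm{hd}(r)\ne\emptyset$, if the head of $r$ is disjunctive, and
- $I\cap\mathrm{hd}(r)\subseteq J$, if $r$ has a choice head.

Taking $J=I\setminus\{a\}$ shows that each atom $a$ of an answer set $I$ occurs in the head of some $r\in P^I$. If $P$ has no choice heads, then $r$ can be chosen with $\mathrm{hd}(r)\cap I=\{a\}$. We call a rule with this last property a *support* of $a$.

### 2.2 States and Computations

A *state* $\langle R,I,I^-,\Upsilon\rangle$ consists of the rules applied so far, disjoint sets of true and false atoms, and the family of subsets of $I$ that are unfounded in $R$. It is *stable* if $I$ is an answer set of $R$.

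A *step* adds a rule $r\notin R$ that is active under $I$ and assigns truth values to exactly the undecided atoms of $D_r$. Afterwards, both the body and the head of $r$ must be satisfied. Truth values are never revised. The component $\Upsilon$ is determined by the others and does not restrict the available steps (Oetsch et al. 2018, Section 3.2).

**Definition 3.** A *computation* $C$ is a sequence of states obtained by steps from the empty state. Its *trace* $\sigma(C)$ is the sequence of rules added, and its *result* is the final set $I$ of true atoms. It has *succeeded for* $P$ if its last state is stable and its trace lists exactly $P^I$.

Thus all our computations are *rooted* in the terminology of Oetsch et al. A computation is determined by its trace and result, and algorithms read and write it in this form.

Call a sequence of distinct rules *admissible* if every positive body atom of each rule occurs in the head of an earlier rule. An atom is *derived* by the first rule that has it in its head. If a set of rules has an admissible ordering, then any admissible sequence of its rules can be completed to one, by appending the missing rules in that order.

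**Lemma 1.** The trace of a computation with result $I$ is admissible, its rules are active under $I$, and their heads cover $I$. If $I$ is an answer set of $P$, then the traces of the computations that succeed for $P$ with result $I$ are exactly the admissible orderings of $P^I$.

*Proof.* When a rule is added, its positive body atoms are already true and its negative body atoms do not become true. Hence only head atoms become true. Since truth values persist, the first claim follows, and so does one inclusion of the second.

Conversely, take an admissible ordering of $P^I$ and assign all truth values according to $I$. Each rule is active when its turn comes, and its body and head are satisfied afterwards. Every atom of $I$ occurs in some head, so the result is $I$. By Definition 2, $I$ is an answer set of $P^I$, so the last state is stable. ∎

At least one such ordering exists, by the completeness theorem of Oetsch et al. (2018, Section 3.3). Our constructions use the following converse.

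**Lemma 2.** Let $P$ be a positive program whose heads are single atoms or choice heads. If $P$ has an admissible ordering, then the set $I$ of all its atoms is an answer set, and $P^I=P$. If $P$ is also definite, there is no other answer set.

*Proof.* The set $I$ satisfies all bodies and heads. By induction along the ordering, any $J$ that meets the two conditions of Definition 2 contains all of $I$. If $P$ is definite, the same induction applies to every model, and no answer set contains an atom outside $I$. ∎

## 3 Repair Framework

### 3.1 Repairs

**Definition 4.** A *repair instance* consists of a computation $C$ with result $I$ that uses rules of a program $P$, a new program $P'$, and an answer set $I'$ of $P'$. A rule $r$ of $\sigma(C)$ is *reusable* if $r\in P'$ and $I\cap D_r=I'\cap D_r$. Otherwise it is *lost*. We write $m$ for the length of $\sigma(C)$ and $e$ for the number of lost rules.

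A *repair* is a computation $C'$ that has succeeded for $P'$ with result $I'$. It *keeps* a set of reusable rules if they occur in the same order in $\sigma(C)$ and $\sigma(C')$. The largest size of such a set is $\mathrm{keep}(C,C')$, and $\mathrm{opt}$ is the maximum of this number over all repairs.

The old computation need not have succeeded, and the edit may add any number of rules. Every reusable rule occurs in every repair with its old truth assignment, so only the order is at issue. In the introductory example, $m=9$, $e=1$, and $\mathrm{opt}=2$.

The number $\mathrm{keep}(C,C')$ is the length of a longest common subsequence and is computable in polynomial time. Keeping a prescribed set of steps is also easy.

**Proposition 1.** Given a set $R$ of reusable rules, one can find in polynomial time a repair that keeps $R$, or determine that none exists.

*Proof.* Repeatedly append an unused rule of $(P')^{I'}$ that preserves admissibility and is either outside $R$ or the next rule of $R$ in the old order. If some repair keeps $R$, then the first unused rule of its trace is always eligible, so the procedure lists all rules. ∎

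### 3.2 Guarantees

Fix a repair instance. For $a\in I$, let $f(a)$ be the rule that derives $a$ in $\sigma(C)$.

**Definition 5.** A *schedule* is an ordering $\tau$ of $(P')^{I'}$ together with a rule $g(a)$ of $\tau$ for each $a\in I'$, such that $a\in\mathrm{hd}(g(a))$ and $g(a)$ precedes all rules with $a$ in their positive body. The rules $g(a)$ are *providers*. An atom $a\in I\cap I'$ is *switched* if $g(a)\neq f(a)$.

**Lemma 3.** From a schedule with $d$ switched atoms, one can compute in polynomial time a repair $C'$ such that, for $k=\mathrm{keep}(C,C')$, we have $m-e\le k(d+1)$ and at most $k$ reusable rules are not providers.

*Proof.* Move all non-providers to the end of $\tau$. This is still a schedule. Cut it directly after $g(a)$ for each switched atom $a$. There are at most $d+1$ segments, and the last contains all non-providers. Within each segment, list first the rules that occur in $\sigma(C)$, in their old order, and then the other rules, in their current order.

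To check admissibility, let $a\in B^+(r)$. We show that $g(a)$ still precedes $r$. This is clear if they lie in different segments. If they lie in the same segment, then $a$ is not switched, and there are two cases.

- If $r$ occurs in $\sigma(C)$, then $a\in I\cap I'$. So $g(a)=f(a)$, which precedes $r$ in the old order.
- If $r$ does not occur in $\sigma(C)$, then no rule has been moved from before $r$ to after it.

By Lemma 1, we obtain a repair. It keeps the reusable rules of any single segment, so each segment contains at most $k$ of them. Both claims follow. ∎

It remains to bound the number of switched atoms. The key observation is that switching atoms leaves old rules without work, and Lemma 3 keeps all such rules that are reusable.

**Theorem 1.** Suppose that every rule of $\sigma(C)$ has at most $h$ head atoms. In each of the following cases, a repair $C'$ can be computed in polynomial time such that $k=\mathrm{keep}(C,C')$ satisfies the stated bound.

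(i) If $\sigma(C)$ has no choice heads, and either $h=1$ or the last state of $C$ is stable, then
$$k\,\bigl(h(k+e)+1\bigr)\ \ge\ m-e.$$

(ii) If $P'$ is tight, then $k\,(he+1)\ge m-e$.

*Proof.* (i) Obtain an admissible ordering $\tau$ from Proposition 1 with $R=\emptyset$. Let $g(a)$ be the rule that derives $a$ in $\tau$, and apply Lemma 3. Call a rule of $\sigma(C)$ *spare* if it is lost or is not a provider. There are at most $k+e$ spare rules. It suffices to charge each switched atom to a spare rule so that no rule receives more than $h$ charges.

By the hypothesis, each $a\in I$ has a support $s(a)$ in $\sigma(C)$. Let $a$ be switched. If $f(a)$ is spare, charge $a$ *directly* to $f(a)$.

Otherwise, $f(a)$ is reusable and equals $g(a')$ for some $a'\in I'$. Reusability gives $a'\in I$, and $a'\ne a$ because $a$ is switched. Thus $g(a')$ has two head atoms in $I$, whence $g(a')\ne s(a')$. If $s(a')$ is reusable, then $a'$ is its only head atom in $I'$, so it is not a provider. Hence $s(a')$ is spare, and we charge $a$ *indirectly* to it.

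A rule with only direct charges receives only atoms of its own head. A rule with an indirect charge is $s(a')$ for a unique atom $a'$, and its only possible direct charge is $a'$. All atoms charged to it therefore lie in the head of $g(a')$, which is a rule of $\sigma(C)$. In both cases there are at most $h$ charges, so $d\le h(k+e)$.

(ii) By tightness, we can order $(P')^{I'}$ so that $r$ precedes $r'$ whenever $\mathrm{hd}(r)\cap B^+(r')\neq\emptyset$. Any choice of providers then gives a schedule. Choose $g(a)=f(a)$ whenever $a\in I\cap I'$ and $f(a)$ is reusable. Every switched atom then lies in the head of a lost rule, so $d\le he$. Apply Lemma 3. ∎

### 3.3 Extremal Programs

**Theorem 2.** For all $h,e,k\geq1$ and each of the two cases of Theorem 1, there is an instance of that case in which the stated bound holds with equality and $\mathrm{opt}=k$. Moreover, $P'$ arises from $P$ by deleting $e$ rules, both programs have the same unique answer set, and $C$ has succeeded for $P$.

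*Proof.* Let $d=h(k+e)$ in Case (i) and $d=he$ in Case (ii). Divide atoms $a_1,\dots,a_d$ into consecutive groups of size $h$. The program $P'$ consists of blocks $K_0,\dots,K_d$ with $k$ rules each.

- For $1\le j<d$, the block $K_j$ is a chain of rules of the form $y\leftarrow x$ that leads from $a_{j+1}$ to $a_j$ through fresh atoms.
- The block $K_d$ is such a chain ending in $a_d$, except that its first rule has the body $\mathit{not}\ z$, for a fresh atom $z$.
- In Case (i), $K_0$ contains $\bigvee G\leftarrow a_1$ for each of the last $k$ groups $G$. In Case (ii), it contains $c_i\leftarrow a_1$ for $k$ fresh atoms $c_i$, so that $P'$ is tight.

The program $P$ also contains the fact $\bigvee G$ for each of the first $e$ groups $G$. The atom $z$ occurs in no head, and if it is false, the rules with one head atom force all other atoms. These other atoms thus form the unique answer set of both programs.

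Let $\sigma(C)$ list the $e$ facts and then $K_0,K_1,\dots,K_d$. This is admissible, and $m-e=k(d+1)$.

In $P'$, only the last rule of $K_1$ has $a_1$ in its head, so no rule of $K_0$ can precede it. Until then, each $a_j$ can be derived only by $K_j$. Every repair therefore lists the blocks in the order $K_d,\dots,K_1,K_0$, and a set that it keeps lies within one block. Hence $\mathrm{opt}=k$. ∎

With choice heads, an atom need not have a support, and the guarantee collapses.

**Example 1.** For $n\geq2$, let $r_i$ be $\{a_{i-1},a_{i+1}\}\leftarrow a_i$, where $1\le i\le n$. Let the old trace consist of the fact $a_1$, the rules $r_1,\dots,r_n$, and the fact $a_n$, with all atoms true. Delete the fact $a_1$. By Lemma 2, the set of all atoms remains an answer set. The only admissible ordering is now the fact $a_n$ followed by $r_n,\dots,r_1$. Hence $\mathrm{opt}=1$.

**Corollary 1.** Let $m\ge2$ and $e=1$. The least possible value of $\mathrm{opt}$ is $\lceil(m-1)/2\rceil$ for tight normal programs, $\lceil\sqrt m\rceil-1$ for normal programs, and $1$ for normal programs extended by two-atom choice heads.

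*Proof.* For $h=e=1$, the bounds of Theorem 1 read $2k\ge m-1$ and $(k+1)^2\ge m$. One reusable rule can always be kept. For the upper bounds, take Theorem 2 with the least $k$ satisfying the respective bound, or Example 1 with $n=m$, and stop $C$ after $m$ steps. ∎

## 4 Hardness of Finding Close Repairs

The programs above have no good repair. We now consider instances that may have a nearly perfect one.

Call an instance *plain* if:

- $P$ and $P'$ are positive and have at most two atoms in each body;
- they have the same set of atoms, and this set is both $I$ and $I'$; and
- $C$ has succeeded for $P$.

Throughout this section, $0<\varepsilon<1/4$ is an arbitrary constant.

**Theorem 3.** It is NP-hard to distinguish
$$\mathrm{opt}\ge(1-\varepsilon)m\qquad\text{from}\qquad \mathrm{opt}\le m^{1/2+\varepsilon},$$
even for plain instances in which $P$ and $P'$ are definite and differ by the exchange of one fact. The instances can be chosen so that, in addition:

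(a) all computations that succeed for $P$ agree on at least their first $(1-\varepsilon)m$ steps, and the respective bound on $\mathrm{opt}$ holds whichever of them is taken as $C$;

(b) in the second case, every repair leaves at most $\varepsilon m^2$ pairs of reusable rules in their old relative order.

### 4.1 General Idea

The old computation runs through many long blocks of rules from left to right. After the edit, that route is closed until certain monotone formulas have been satisfied. To make a variable true, one must run a prescribed selection of blocks from right to left. A good satisfying assignment uses few blocks, and the others can later be run in their old order. If no good assignment exists, almost all blocks are used before the route reopens.

By Lemma 3, rules that merely offer alternative derivations can all be kept together. The construction can therefore afford only about $\sqrt m$ of them. We achieve this by letting a very small formula control many blocks.

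A *monotone formula* is built from variables by binary conjunctions and disjunctions, without constants. We identify an assignment with its set of true variables. The following lemma is derived in Appendix A from a theorem of Dinur and Safra (2004).

**Lemma 4.** Fix an integer $t\ge7$ and constants $q_0$ and $0<\delta<1/2$. Consider inputs consisting of an integer $q\ge q_0$, a monotone formula $F$ with at most $q$ nodes and variable set $V$, and sets $T_1,\dots,T_N\subseteq V$, where $N=q^t$. It is NP-hard to distinguish the following cases.

- **Yes:** some satisfying set of $F$ meets $T_x$ for at most $\delta N$ indices $x$.
- **No:** every satisfying set of $F$ meets $T_x$ for all but at most $q^6$ indices $x$.

In all reductions, we take $\delta=\varepsilon/2$ and $q_0$ sufficiently large.

### 4.2 The Construction

Take an input of Lemma 4 and two parameters $L$ and $\ell$. There are $LN$ *items*, arranged in $L$ *layers*. For $1\le j\le L$ and $1\le x\le N$, item $i=(j-1)N+x$ belongs to layer $j$ and carries the set $T(i)=T_x$. We use atoms $z_0,\dots,z_L$ and the following rules.

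**(R1) Blocks.** For each item $i$, the block $K_i$ consists of
$$b_{i,p}\leftarrow b_{i,p-1}\qquad(1\le p\le\ell).$$

**(R2) Links.** These provide the route from left to right:
$$b_{1,0}\leftarrow z_0,\qquad b_{i+1,0}\leftarrow b_{i,\ell},z_0\quad(1\le i<LN),\qquad z_L\leftarrow b_{LN,\ell},z_0.$$

**(R3) Tracks.** For each layer $j$ and each $v\in V$, let $i_1>\dots>i_n$ be the items $i$ of layer $j$ with $v\in T(i)$. The *track* $(j,v)$ has private atoms $c_1,\dots,c_{n+1}$ and the rules
$$c_1\leftarrow z_j,\qquad b_{i_p,0}\leftarrow c_p,\qquad c_{p+1}\leftarrow c_p,b_{i_p,\ell}\qquad(1\le p\le n).$$
We call $c_{n+1}$ its *exit*.

**(R4) Formulas.** Each layer $j$ has a copy of $F$. A leaf $v$ is represented by the exit of track $(j,v)$, and each inner node by a private atom. A conjunction $w$ with children $w_1,w_2$ has the rule $w\leftarrow w_1,w_2$. A disjunction has the rules $w\leftarrow w_1$ and $w\leftarrow w_2$. For the root $w$, we add $z_{j-1}\leftarrow w$.

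There are $LN\ell$ block rules and $O(LqN)$ other rules.

### 4.3 Analysis

*Proof of Theorem 3.* Choose $t>4/\varepsilon$, $L=q$, and $\ell=N$. Let $P$ consist of (R1)–(R4) and the fact $z_0$. Let $P'$ have the fact $z_L$ in place of $z_0$. Both programs can be built in polynomial time, and both have
$$m=qN^2+O(q^2N)$$
rules, of which $qN^2$ are block rules.

*The old computation.* A track or formula rule of layer $j$ can be applied only after $z_j$ is derived. For $1\le j<L$, the atom $z_j$ can be derived only by the formula of layer $j+1$. So no track or formula rule precedes the derivation of $z_L$.

Every admissible ordering of $P$ must therefore begin with the fact $z_0$ and then alternate between the links and the blocks $K_1,\dots,K_{LN}$. After that, the remaining rules can be applied layer by layer, from $L$ down to $1$. By Lemmas 1 and 2, these orderings are the traces of the computations that succeed for $P$. Let $C$ be any of them. Below we use only that $C$ lists the blocks in increasing order, which establishes (a).

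*A family of repairs.* Let $W$ satisfy $F$. Start with the fact $z_L$ and treat the layers $j=L,\dots,1$ as follows. Run track $(j,v)$ for each $v\in W$, inserting $K_{i_p}$ after the rule $b_{i_p,0}\leftarrow c_p$ unless that block has already been run. Then apply formula rules of layer $j$ as long as possible, which derives $z_{j-1}$. Once $z_0$ is derived, apply the links and the remaining blocks from left to right.

For $W=V$, this lists all of $P'$. Hence the instance is plain by Lemma 2, and for every other satisfying set $W$ the sequence can be completed to a repair. This repair keeps all blocks $K_i$ with $T(i)\cap W=\emptyset$. In the Yes case, therefore,
$$\mathrm{opt}\ge(1-\delta)qN^2\ge(1-\varepsilon)m.$$

*The No case.* Fix any repair. Let $W_j$ be the set of variables $v$ such that the exit of track $(j,v)$ is derived before $z_{j-1}$. The only rule of $P'$ with head $z_{j-1}$ belongs to the formula of layer $j$. By induction on $F$, the set $W_j$ satisfies $F$. In particular it is non-empty, so $z_j$ is derived before $z_{j-1}$.

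Call an item $i$ of layer $j$, and its block, *regular* if $T(i)\cap W_j\ne\emptyset$. Each layer has at most $q^6$ irregular items.

If $i$ is regular, then some exit derived before $z_{j-1}$ requires $b_{i,\ell}$. So all of $K_i$ precedes the derivation of $z_{j-1}$, and hence that of $z_0$. Consequently, $b_{i,0}$ is not derived by a link. It is derived by a rule of some track $(j,v(i))$, and thus after $z_j$.

Let $i<i'$ be regular items. In each of the following cases, the repair applies all of $K_{i'}$ before any rule of $K_i$.

1. *They lie in different layers.* The regular blocks of layer $j$ lie between the derivations of $z_j$ and $z_{j-1}$, so higher layers come first.
2. *They lie in the same layer and $v(i)=v(i')$.* This track lists $i'$ before $i$, so its rule for $b_{i,0}$ can be applied only after $b_{i',\ell}$ is derived.

In $C$, the block $K_i$ precedes $K_{i'}$. The regular blocks met by a kept set thus belong to one layer and have distinct values $v(i)$, so there are at most $|V|\le q$ of them. Counting also all irregular blocks and all other rules gives
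$$\mathrm{opt}\ \le\ q\ell+Lq^6\ell+O(q^2N)\ =\ O(q^7N).$$
Since $N\le m^{1/2}$ and $q^7\le m^{7/(2t)}$, this is at most $m^{1/2+\varepsilon}$ for large $q$.

For (b), consider a pair of rules that retains its order. By the first case above, either both rules belong to blocks of the same layer, or one of them lies outside the regular blocks. There are at most $m^2/q$ pairs of the first kind. There are $m\cdot O(q^7N)=O(m^2/q)$ pairs of the second kind, as $N\geq q^7$. The total is at most $\varepsilon m^2$ for large $q$. ∎

The gap is also visible if one compares states. In the Yes case, some repair shares at least $i-\varepsilon m$ rules with $C$ after $i$ steps, for every $i$. In the No case, suppose that the two states after $\lfloor m/2\rfloor$ steps share $n$ rules. Then at least $n-1$ reusable rules lie in neither state, so $n(n-1)\le\varepsilon m^2$ by (b). For small $\varepsilon$, the two halfway states thus have almost no rules in common.

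### 4.4 Tight Programs and Choice Heads

Variants of the construction match the other guarantees of Section 3.

**Theorem 4.** For every fixed $e\ge1$, it is NP-hard to distinguish $\mathrm{opt}\ge(1-\varepsilon)m$ from $\mathrm{opt}\le\bigl(\frac1{e+1}+\varepsilon\bigr)m$. This holds for plain instances in which $P$ is tight and definite and $P'$ arises by deleting $e$ facts.

**Theorem 5.** It is NP-hard to distinguish $\mathrm{opt}\ge(1-\varepsilon)m$ from $\mathrm{opt}\le m^\varepsilon$. This holds for plain instances in which every head is an atom or a two-atom choice head and $P'$ arises by deleting one fact.

**Corollary 2.** A repair with maximum $\mathrm{keep}(C,C')$ can be approximated in polynomial time within the first factor below, but not within the second unless P = NP:

- $e+1$ and $e+1-\varepsilon$, for tight normal programs and fixed $e\ge1$;
- $\sqrt m+1$ and $m^{1/2-\varepsilon}$, for normal programs and $e=1$;
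- $m$ and $m^{1-\varepsilon}$, for normal programs extended by two-atom choice heads and $e=1$.

*Proof.* Since $\mathrm{opt}\le m-e$, the first factors follow from Theorem 1 and Proposition 1. The second factors follow from Theorems 4, 3, and 5, respectively, applied with a sufficiently smaller $\varepsilon$. ∎

## 5 Related Work

The computation model and the question studied here are due to Oetsch et al. (2018). They observe that a session can be reused when the old grounding is contained in the new one, and that testing an old computation against a new program is straightforward. They give no bounds for the case in which the test fails, and we know of no later ones. Fandinno and Schulz (2019) survey stepping and other approaches to explanation in ASP.

Incremental Datalog evaluation, such as delete-and-rederive (Gupta et al. 1993) and its refinements (Hu et al. 2018), also looks for alternative derivations after a deletion. Its purpose is to maintain the model. In our hard instances the model does not change, and the whole difficulty lies in the order of the derivation.

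The closest conceptual precedent is in planning. Nebel and Koehler (1995) show that modifying a plan conservatively can be harder than planning afresh. Bäckström (1998) proves hardness and inapproximability results for reordering plans under other objectives. Theorem 3 exhibits the phenomenon of Nebel and Koehler for stepping and determines its size, in a setting where the set of steps is fixed and no step undoes another.

Admissibility is a system of AND/OR precedence constraints, and Proposition 1 is the usual greedy feasibility test for such systems (Möhring et al. 2004). Their connection with minimum satisfying assignments of monotone formulas goes back to Goldwasser and Motwani (1997) and Dinur and Safra (2004); see Chlamtáč et al. (2023) for later work. These minimisation problems count the prerequisites needed to reach a goal. They do not by themselves limit how many steps can stay in order, which is what the tracks and layers achieve.

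The reversed blocks of Theorem 2 follow the extremal pattern for the theorem of Erdős and Szekeres (1935). Amplifying a hardness gap with dispersers, as in Lemma 4, is a technique of Zuckerman (1996) that was also used by Umans (1999). Our hardness statements are analogous to approximation resistance for ordering problems (Austrin et al. 2015), where the baseline is a random order.

## 6 Conclusion

With the target answer set given, a debugger can attain the worst-case guarantees of Section 3 by a simple sorting procedure. For normal programs and one lost step, no polynomial-time procedure guarantees a better exponent unless P = NP, even when nearly the whole session can be saved. Tightness raises the threshold from $\sqrt m$ to $m/2$, whereas two-atom choice heads lower it below every fixed power of $m$. Proposition 1 suggests a practical alternative: the user marks the steps that matter, and the debugger decides exactly whether they can be kept.

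These are worst-case results about ground programs. We have not determined whether Theorem 3 extends to rules with a single body atom, which suffice for Theorem 2, or what the precise lower-order factor hidden in $m^{\varepsilon}$ is.

## Appendix A Remaining Proofs

We use two published results. The first is stated in gap form and with a weaker factor than the original $2^{(\log s)^{1-o(1)}}$.

**Fact 1** (Dinur and Safra 2004). Given a monotone formula with $s$ nodes and an integer $w\ge1$, put $\lambda=\lceil\log_2s\rceil$ and $\gamma=2^{\sqrt\lambda}$. It is NP-hard to distinguish formulas with a satisfying set of size at most $w$ from formulas all of whose satisfying sets have size greater than $\gamma w$.

**Fact 2** (Guruswami et al. 2009, special case). For all integers $n\ge2k\ge2$, there is a uniformly polynomial-time computable map $E:\{0,1\}^n\times\{0,1\}^{d}\to\{0,1\}^k$, with $d=O(\log n)$, that has the following property. If $x$ is uniform on a set of at least $2^{2k}$ strings and $y$ is uniform and independent of $x$, then $E(x,y)$ is within statistical distance $1/4$ of uniform.

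### Proof of Lemma 4

Take an instance $(F,w)$ of Fact 1 and put $q=2^\lambda$. If $s$ is bounded, we can decide it directly. If $\gamma w\ge q$, it cannot be a negative instance, since $V$ satisfies $F$. In these cases, output a fixed input of the correct kind, with a one-variable formula and all $T_x$ empty or all non-empty. We may thus assume that $q$ is large and $\gamma w<q$.

Identify $V$ with a subset of the field $\mathbb F_q$. Fix $Z\subseteq\mathbb F_q$ with $|Z|=\lceil4q/(\gamma w)\rceil\le5q/(\gamma w)$. For $\omega=(\alpha,\beta)\in\mathbb F_q^2$, viewed as a string of $2\lambda$ bits, let
$$U_\omega=\{v\in V\mid\alpha v+\beta\in Z\}.$$
For $W\subseteq V$ and uniform $\omega$, the size of $W\cap U_\omega$ is a sum of pairwise independent indicators and has mean $\mu=|W||Z|/q$. Hence:

- if $|W|\le w$, then $\Pr[W\cap U_\omega\ne\emptyset]\le\mu\le5/\gamma$;
- if $|W|>\gamma w$, then $\Pr[W\cap U_\omega=\emptyset]\le1/\mu\le1/4$, by Chebyshev's inequality.

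Apply Fact 2 with $n=(t-2)\lambda$ and $k=2\lambda$. For $x\in\{0,1\}^n$ and $\zeta\in\{0,1\}^{2\lambda}$, define
$$T_{x,\zeta}=\bigcup_{y\in\{0,1\}^d}U_{E(x,y)\oplus\zeta}.$$
These $q^t$ sets are computable in polynomial time.

Suppose that $|W|\le w$. For fixed $x,y$ and uniform $\zeta$, the string $E(x,y)\oplus\zeta$ is uniform. So $W$ meets at most a fraction $5\cdot2^d/\gamma$ of the sets. As $2^d=\lambda^{O(1)}$, this is at most $\delta$ for large $q$.

Suppose that $|W|>\gamma w$. Fix $\zeta$, and let $X$ be the set of all $x$ with $T_{x,\zeta}\cap W=\emptyset$. For all $x\in X$ and all $y$, the value $E(x,y)$ lies in
$$\{\omega\oplus\zeta\mid U_\omega\cap W=\emptyset\},$$
a set of density at most $1/4$. If $|X|\ge q^4$, Fact 2 would bound the probability of this certain event by $1/2$. Hence $|X|<q^4$. Summing over the $q^2$ values of $\zeta$ shows that $W$ misses fewer than $q^6$ sets. ∎

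### Proof of Theorem 4

Use Section 4.2 with $t=7$, $L=e+1$, and $\ell=q^2$. Omit the links and the track rules $b_{i_p,0}\leftarrow c_p$. Instead, give each item $i$ of layer $j$ the *start rule* $b_{i,0}\leftarrow z_j$. Let $P'$ consist of the resulting rules and the fact $z_L$. Let $P$ also contain the facts $z_1,\dots,z_e$. Then $m=LN\ell+O(qN)$.

List the atoms as follows: first $z_L$, then the block, track, and formula atoms of layer $L$, each in their natural order, then $z_{L-1}$, and so on. The head of every rule comes after its body atoms, and every atom is the head of a rule of $P'$. So both programs are tight and have admissible orderings, and Lemma 2 applies. Let $C$ apply all facts, then the blocks in increasing order, each after its start rule, and then the remaining rules.

In the Yes case, let $W$ be the promised satisfying set. Apply the fact $z_L$. For $j=L,\dots,1$, start and run the blocks of layer $j$ whose sets meet $W$, run the tracks $(j,v)$ with $v\in W$, and derive $z_{j-1}$ by the formula rules. Then start and run the other blocks in increasing order, and complete the trace. This keeps at least $(1-\delta)LN\ell\ge(1-\varepsilon)m$ rules.

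In the No case, fix a repair and define regular blocks as in Section 4.3. Again, each layer has at most $q^6$ irregular blocks, and the regular blocks of layer $j$ precede the derivation of $z_{j-1}$. Because of their start rules, they follow the derivation of $z_j$. A kept set therefore meets regular blocks of at most one layer, so
$$\mathrm{opt}\le N\ell+Lq^6\ell+O(qN)=\bigl(1/L+O(1/q)\bigr)m.$$
For large $q$, this is the required bound. ∎

### Proof of Theorem 5

We make the tracks reversible, as in Example 1, so that their rules can be traversed in opposite directions before and after the edit.

Take $t>8/\varepsilon$, $L=1$, and $\ell=q^2$. Retain (R1) and (R4), and omit the links. Replace each track, with items $i_1>\dots>i_n$, by the *entry rule* $c_1\leftarrow z_1$ and $n$ *cells*. Cell $p$ consists of the two rules
$$\{b_{i_p,0},\,c'_p\}\leftarrow c_p,\qquad\{c_{p-1},\,c_{p+1}\}\leftarrow c'_p,\,b_{i_p,\ell}.$$
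The atoms $c_0,\dots,c_{n+1}$ and $c'_1,\dots,c'_n$ are private to the track, and $c_{n+1}$ is still its exit. Add the following:

- a *release track* of the same form that lists all $N$ items, has the entry rule $c_1\leftarrow z_0$, and lacks the body atoms $b_{i_p,\ell}$;
- a chain of $O(q)$ definite rules, with at most two body atoms each, that derives a fresh atom $u$ from the conjunction of all exits, including that of the release track;
- the rule $c_n\leftarrow u$ for each track with $n\ge1$.

Let $P'$ consist of these rules and the fact $z_1$, and let $P$ also contain the fact $u$. Then $m=N\ell+O(qN)$, and only $O(q)$ rules lie outside the blocks and cells.

*A family of repairs.* Let $W$ satisfy $F$. Apply the fact $z_1$ and run the tracks of $W$ from first cell to last, inserting blocks when they are needed. Derive $z_0$ by the formula rules, run the release track, and then run the remaining blocks in increasing order. For $W=V$, all other rules can now be applied, so Lemma 2 holds for $P'$ and for $P$. For any other satisfying set, the sequence can therefore be completed to an admissible ordering of $P'$.

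*The old computation.* Let $C$ make all atoms true and apply, in this order:

1. the two facts and all rules $c_n\leftarrow u$;
2. the cells of the release track, from last to first;
3. the blocks $K_1,\dots,K_N$;
4. the cells of each other track, from last to first;
5. the remaining rules, in an admissible order.

This is admissible because cell $p$ supplies $c_{p-1}$. In the Yes case, the repair above keeps at least $(1-\delta)N\ell\ge(1-\varepsilon)m$ rules.

*The No case.* Fix a repair and consider its prefix before $u$ is derived. Fix a track and an index $p$. If the prefix contains a rule from cells $p,\dots,n$, then the earliest such rule is the first rule of some cell $p'\ge p$. Within the prefix, its body atom $c_{p'}$ can come only from the second rule of cell $p'-1$ or $p'+1$, or from the entry rule if $p'=1$. Since the rule is the earliest, we must have $p'=p$, and cell $p-1$ (or the entry rule, if $p=1$) has already been completed.

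As $u$ requires all exits, it follows that every track is run completely within this prefix, from its entry rule to its last cell. In $C$, the cells occur in the opposite order. A kept set therefore meets at most one cell of each track.

The release track starts only after $z_0$ is derived. Define regular blocks as in Section 4.3; at most $q^6$ blocks are irregular. A regular block $K_i$ precedes the derivation of $z_0$, so $b_{i,0}$ is derived by the track of some variable $v(i)$. If $i<i'$ are regular and $v(i)=v(i')$, then the cell for $i'$, and hence $K_{i'}$, is completed before $K_i$ starts. A kept set thus meets at most $q$ regular blocks. Altogether,
$$\mathrm{opt}\le(q+q^6)\ell+O(q)=O(q^8),$$
which is at most $m^\varepsilon$ for large $q$, because $m\ge q^t$. ∎
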